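# A cost-free $O(1/k)$ convergence rate for the Sinkhorn algorithm, with optimal constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang proved that, on every feasible instance, the $\ell_1$ marginal error of the Sinkhorn algorithm is $O((1+R)/k)$, where $R$ is the oscillation of the cost divided by the regularization parameter. We show that the factor $1+R$ is transient. After a burn-in of $k_0=O(1+R)$ iterations, the error on an $m\times n$ problem is at most $2\min(m,n)/(k-k_0)$. We then determine the best leading constant that holds uniformly over costs. In relative entropy we do so for all marginals and support patterns, and in $\ell_1$ norm for a class that includes uniform marginals. Finally, we prove a cost-free $O(1/k)$ bound for the last iterate of the multi-marginal algorithm, with infinite costs allowed.

## 1 Introduction

Fix $m,n\ge2$, probability vectors $\mu\in\mathbb R^m$ and $\nu\in\mathbb R^n$ with positive entries, a cost $C\in(\mathbb R\cup\{+\infty\})^{m\times n}$, and $\tau>0$. Write $\mathcal E=\{(i,j):C_{ij}<\infty\}$, and let $X_\sharp\pi$ and $Y_\sharp\pi$ be the row and column sums of $\pi\in\mathbb R^{\mathcal E}$. A *coupling* is a probability vector $\gamma$ on $\mathcal E$ with $X_\sharp\gamma=\mu$ and $Y_\sharp\gamma=\nu$. We assume that a coupling exists, which is known as the asymptotically scalable case. With $H$ the relative entropy, the entropic optimal transport problem
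$$\min_{\gamma\text{ coupling}}\ \langle C,\gamma\rangle+\tau H(\gamma\,\|\,\mu\otimes\nu)$$
then has a unique solution $\pi^*$.

The Sinkhorn algorithm starts from the probability vector $\pi^0_{ij}\propto e^{-C_{ij}/\tau}\mu_i\nu_j$ and sets
$$\pi^{k+1}_{ij}=\frac{\mu_i}{(X_\sharp\pi^k)_i}\pi^k_{ij}\quad(k\text{ even}),\qquad \pi^{k+1}_{ij}=\frac{\nu_j}{(Y_\sharp\pi^k)_j}\pi^k_{ij}\quad(k\text{ odd}).$$
We track three errors:
$$E_k=\|X_\sharp\pi^k-\mu\|_1+\|Y_\sharp\pi^k-\nu\|_1,\qquad G_k^2=H(\mu\|X_\sharp\pi^k)+H(\nu\|Y_\sharp\pi^k),\qquad V_k=H(\pi^*\|\pi^k).$$
Let $\Sigma(\mu)=\{\mu(I):I\subset\{1,\dots,m\}\}$ be the set of subset sums of $\mu$, and define $\Sigma(\nu)$ likewise. Our bounds involve
$$N=\min(m,n),\qquad R=\frac{\max_{\mathcal E}C-\min_{\mathcal E}C}{\tau},\qquad \Delta=\min\{|s-s'|:s\in\Sigma(\mu),\ s'\in\Sigma(\nu),\ s\ne s'\}.$$
Every entry of $\mu$ and $\nu$ is at least $\Delta$, so $\Delta\le1/2$.

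**State of the art and contributions.** For finite costs, the bound $E_k=O((1+R)/k)$ goes back to [DGK18]. With infinite costs allowed, Léger [Lég21] proved the rate $O(k^{-1/2})$. Wang improved it to $O(k^{-1}\log k)$ in [Wan26a], and then in [Wan26b, Theorem 1.1] to
$$E_k\le \frac{B_2\,(1+R)}{k}\qquad\text{for }k\ge B_1,\tag{1.1}$$
where $B_1,B_2$ depend on $\mu,\nu,\mathcal E$. The order $1/k$ cannot be improved when $\pi^*$ vanishes somewhere on $\mathcal E$ [QGGU25]. The coefficient in (1.1), however, diverges as $\tau\to0$, and its explicit value in [Wan26b] exceeds $R/\Delta$.

Three later works are closely related.

- For fixed marginals and finite costs, [Wan26c] shows that $O(1/\tau)$ iterations give $E_k=\widetilde O(\sqrt\tau)$.
- He [He26] proves global linear convergence for exactly scalable doubly stochastic problems. The rate is the spectral gap of the limit, which can be exponentially small in $R$.
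- Holmes [Hol27] computes the asymptotics of $E_k$ for matrices with two diagonal blocks, and for small perturbations of them. In that case the leading coefficient depends only on the block masses.

Our main result removes the cost, the regularization and the marginals from the coefficient of $1/k$, on every instance.

**Theorem 1.1.** *Let*
$$k_0=\min\left\{\left\lceil\frac{2(R+\log N)}{\Delta^2}\right\rceil,\ 2\left\lceil\frac{(m+n)(R+2\log(1/\Delta))}{\Delta}\right\rceil\right\}.$$
*Then for all $k>k_0$,*
$$E_k\le\frac{2N}{k-k_0}\qquad\text{and}\qquad \max\{V_k,\ \|\pi^k-\pi^*\|_1\}\le\frac{2N^2}{k-k_0}.$$

For fixed marginals, accuracy $\varepsilon$ therefore takes $O(1+R+1/\varepsilon)$ iterations, where (1.1) gives $O((1+R)/\varepsilon)$. This is an improvement for finite costs too. In the setting of [Wan26c], it gives $E_k=O(\tau)$ after $O(1/\tau)$ iterations. We recover (1.1) in Remark 3.7, and Remark 3.8 shows that a burn-in of order $R/\Delta$ can be necessary.

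Since the coefficient is now bounded uniformly in the cost, one can ask for its best value. Fix $(\mu,\nu,\mathcal E)$, and for $Z\in\{E,G,V\}$ define
$$B^*(Z)=\lim_{K\to\infty}\ \sup\{kZ_k:\ C\in\mathbb R^{\mathcal E},\ \tau>0,\ k\ge K(1+R)\}.$$
The bound (1.1) does not show that $B^*(E)$ is finite. The answer involves a constant $\kappa=\kappa(\mu,\nu,\mathcal E)\le(N-1)/2$, given by quadratic programs on forests (Definition 3.1), and
$$\sigma=2\sum_{s\in\Sigma(\mu)\cap\Sigma(\nu)}\min(s,1-s).$$

**Theorem 1.2.**

1. *For every $(\mu,\nu,\mathcal E)$, we have $B^*(V)=2\kappa^2$ and $B^*(G)=\sqrt2\,\kappa$.*
2. *For every $(\mu,\nu,\mathcal E)$, we have $B^*(E)\le\min(2\kappa,\sigma)$. The supremum of $B^*(E)$ over all triplets of size $m\times n$ is exactly $N-1$.*
3. *Suppose all costs are finite, and the rows and columns can be ordered so that each common subset sum is a partial sum of both $\mu$ and $\nu$. Then $B^*(E)=\sigma$. For finite costs and uniform marginals, with $g=\gcd(m,n)$,*
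$$B^*(E)=\frac{2\lfloor g^2/4\rfloor}{g},\qquad B^*(V)=\frac{g^2-1}{6}.$$

The conclusion of [Wan26b] leaves the multi-marginal problem open. Linear convergence is known there for bounded costs [Car22], with a rate that degrades exponentially in $R$. We settle the feasible case in the stronger, cost-free form. The notation is made precise in Section 5.

**Theorem 1.3.** *For the cyclic Sinkhorn algorithm on a feasible problem with $d\ge2$ finitely supported marginals, there are $B_1,B_2$ depending only on the marginals such that $E_k+V_k\le B_2/k$ for all $k\ge B_1(1+R)$.*

We follow [Wan26b] in pairing a local estimate with a global bound on the time needed to reach the local regime. There, "local" means that the iterate is close to $\pi^*$, and the constants involve the smallest positive entry of $\pi^*$. Here it means only that $E_k\le\Delta$, and we compare the iterate with a coupling built from the iterate itself. The parameter $\Delta$ comes from [KLRS08, Wan26a]. The principle that a small enough marginal error certifies feasibility appears in [LSW00].

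Section 2 collects basic identities. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, and Section 6 lists what remains open.

## 2 Preliminaries

We write $\chi^2(\gamma\|\pi)=\sum(\gamma-\pi)^2/\pi$, with $0/0=0$. It is jointly convex and dominates $H(\gamma\|\pi)$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\operatorname{osc}(a)=\max a-\min a$.

### 2.1 Dual iterates

We have $\pi^k_{ij}=\pi^0_{ij}e^{a^k_i-b^k_j}$, where $a^0=0$, $b^0=0$, and the even and odd steps are
$$a_i\leftarrow\log\mu_i-\log\sum_j\pi^0_{ij}e^{-b_j},\qquad b_j\leftarrow\log\sum_i\pi^0_{ij}e^{a_i}-\log\nu_j.\tag{2.1}$$
Both maps preserve order and commute with adding constants. They are therefore nonexpansive for $\|\cdot\|_\infty$ and for $\operatorname{osc}$. They minimize, in $a$ and in $b$ respectively, the convex function
$$\Psi(a,b)=\sum_{ij}\pi^0_{ij}e^{a_i-b_j}-1-\langle\mu,a\rangle+\langle\nu,b\rangle.$$
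Every coupling $\gamma$ satisfies $H(\gamma\|\pi^k)=H(\gamma\|\pi^0)-\langle\mu,a^k\rangle+\langle\nu,b^k\rangle$, and $\pi^*$ minimizes $H(\cdot\|\pi^0)$ among couplings. Hence
$$V_k=V_0+\Psi(a^k,b^k),\qquad V_k\le\chi^2(\gamma\|\pi^k)\quad\text{for every coupling }\gamma.\tag{2.2}$$

### 2.2 Optimality metrics

For $k\ge1$, one marginal of $\pi^k$ is exact. Our Lyapunov function is the Le Cam distance between the other marginal and its target. For even $k\ge2$ and $r=X_\sharp\pi^k$, it is given by
$$\eta_k^2=\frac12\sum_i\frac{(r_i-\mu_i)^2}{r_i+\mu_i}.$$
For odd $k$, replace $(r,\mu)$ by $(Y_\sharp\pi^k,\nu)$.

**Lemma 2.1.** *Let $k\ge1$ and $\bar\pi=(\pi^k+\pi^{k+1})/2$. Then $E_{k+1}\le E_k\le2\eta_k$, and every coupling $\gamma$ satisfies*
$$(\eta_k^2+\eta_{k+1}^2)^2\le\chi^2(\gamma\|\bar\pi)\,(\eta_k^2-\eta_{k+1}^2).$$

*Proof.* Take $k$ even; for odd $k$, exchange rows and columns. Put $r=X_\sharp\pi^k$ and $c=Y_\sharp\pi^{k+1}$. The marginals of $\bar\pi$ are $\bar\mu=(r+\mu)/2$ and $\bar\nu=(\nu+c)/2$. Define
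$$u=\frac{r-\mu}{r+\mu},\qquad v=\frac{\nu-c}{\nu+c}.$$
The $L^1(\bar\mu)$ and $L^2(\bar\mu)$ norms of $u$ are $E_k/2$ and $\eta_k$. The corresponding norms of $v$ under $\bar\nu$ are $E_{k+1}/2$ and $\eta_{k+1}$. In particular, $E_k\le2\eta_k$.

Summing $\bar\pi_{ij}u_i=(\pi^k_{ij}-\pi^{k+1}_{ij})/2$ over $i$ gives $\sum_i\bar\pi_{ij}u_i=\bar\nu_jv_j$. Thus $v$ is the conditional expectation of $u$ given the column, under $\bar\pi$. It follows that $E_{k+1}\le E_k$ and
$$\sum_{ij}\bar\pi_{ij}(u_i-v_j)^2=\eta_k^2-\eta_{k+1}^2.$$
Since $\bar\mu-\mu=\bar\mu u$ and $\bar\nu-\nu=-\bar\nu v$, we also have
$$\sum_{ij}(\bar\pi_{ij}-\gamma_{ij})(u_i-v_j)=\eta_k^2+\eta_{k+1}^2.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma is standard [ANR17, Lég21].

**Lemma 2.2.** *We have $V_1\le R+\log N$. For $1\le l\le k$,*
$$V_k-V_{k+1}=G_k^2\ge\frac{E_k^2}{2},\qquad E_k^2\le\frac{2V_l}{k-l+1}.$$

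*Proof.* The difference $V_k-V_{k+1}=\sum\pi^*\log(\pi^{k+1}/\pi^k)$ is the relative entropy of the target with respect to the marginal being corrected. It is nonnegative, and equals $G_k^2$ for $k\ge1$. Now apply Pinsker's inequality, sum from $l$ to $k$, and use the monotonicity of $E_k$. Finally, $\pi^0_{ij}\ge e^{-R}\mu_i\nu_j$ on $\mathcal E$, so $V_1\le V_0\le R+H(\pi^*\|\mu\otimes\nu)\le R+\log N$. ∎

Let $\phi_k=\log(\pi^{k+1}/\pi^k)$, which is a function of the row alone or of the column alone. Suppose $k\ge1$ and $E_k\le\Delta$. Then each marginal entry has relative error at most $E_k/(2\Delta)\le1/2$. Termwise Taylor expansion gives
$$2\eta_k\simeq\sqrt2\,G_k\simeq\|\phi_k\|_{L^2},\qquad E_k\simeq\|\phi_k\|_{L^1},\tag{2.3}$$
where the norms are taken under the target marginal and $\simeq$ means equality up to a factor $1+O(E_k/\Delta)$.

### 2.3 Acyclic flows

We regard subsets of $\mathcal E$ as bipartite graphs on all $m+n$ rows and columns.

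**Lemma 2.3.** *Let $\delta\in\mathbb R^{\mathcal E}$ and $e=\|X_\sharp\delta\|_1+\|Y_\sharp\delta\|_1$. Orient $(i,j)$ from $i$ to $j$ if $\delta_{ij}>0$, and from $j$ to $i$ if $\delta_{ij}<0$. If there is no directed cycle, then $\|\delta\|_\infty\le e/2$ and $\|\delta\|_1\le Ne$.*

*Proof.* The flow $|\delta|$ has net outflow $(X_\sharp\delta)_i$ at row $i$ and $-(Y_\sharp\delta)_j$ at column $j$. Being acyclic, it decomposes into simple paths from sources to sinks, of total weight $e/2$. A simple path has at most $2N$ edges. ∎

## 3 Main result

We first show that an almost feasible plan is close to a coupling in $\chi^2$, however small its entries are. We then deduce a local rate and bound the burn-in.

### 3.1 Structure of almost feasible plans

Call a forest $\mathcal F\subset\mathcal E$ *feasible* if it supports a coupling. That coupling is unique by Lemma 2.3. We call the connected components of its support *blocks*, and the other edges of $\mathcal F$ *null edges*. Feasible forests exist, because the vertices of a transportation polytope are supported on forests.

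**Definition 3.1.** A *height function* of a feasible forest $\mathcal F$ is a pair $(h,h')\in\mathbb R^m\times\mathbb R^n$ that is constant on each block and satisfies $h'_j\ge h_i+1$ on each null edge $(i,j)$. For $p\in\{1,2\}$, let $\kappa_p(\mathcal F)$ be the minimum of $\|h\|_{L^p(\mu)}$ over height functions. Set
$$\kappa=\max\{\kappa_2(\mathcal F):\mathcal F\subset\mathcal E\text{ a feasible forest}\}.$$

Each block has the same mass under $\mu$ and $\nu$, so $h$ under $\mu$ and $h'$ under $\nu$ have the same law. The quadratic program defining $\kappa_2$ is the weight grading problem of [HKKP23]. It is also a hard-margin problem of the kind in [SHNGS18].

**Lemma 3.2.** *Height functions exist, and $\kappa\le(N-1)/2$.*

*Proof.* Every block contains a row and a column, so there are $P\le N$ blocks. Contracting them leaves a forest. We can therefore number the blocks $1,\dots,P$ so that each null edge goes from a row of a lower block to a column of a higher one. The block number minus $(P+1)/2$ is a height function bounded by $(N-1)/2$ in absolute value. ∎

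**Proposition 3.3.** *Let $\pi$ be a probability vector on $\mathcal E$. Put $\alpha=X_\sharp\pi-\mu$, $\beta=Y_\sharp\pi-\nu$ and $e=\|\alpha\|_1+\|\beta\|_1$. If $e\le\Delta$, some coupling $\gamma$ satisfies*
$$\chi^2(\gamma\|\pi)\le\min\left\{Ne,\ \ \kappa\big(\|\alpha/\mu\|_\mu+\|\beta/\nu\|_\nu\big)+\frac{Ne^2}{\Delta}\right\}.$$

*Proof.* The plan $\pi$ is a convex combination of forest-supported plans with the same marginals as $\pi$. The right-hand side depends only on these marginals, and $\chi^2$ is jointly convex. We may thus assume that the support $\mathcal F$ of $\pi$ is a forest.

Consider a component of $\mathcal F$ with rows $I$ and columns $J$. Since $\alpha$ and $\beta$ each sum to zero,
$$|\mu(I)-\nu(J)|=|\beta(J)-\alpha(I)|\le e/2<\Delta.$$
Hence $\mu(I)=\nu(J)$. By removing leaves one at a time, we obtain a signed vector $\gamma$ on $\mathcal F$ with marginals $\mu,\nu$. Its entries are $\gamma_{ij}=\mu(I')-\nu(J')$, where $I',J'$ are the rows and columns connected to $i$ in $\mathcal F\setminus\{(i,j)\}$. So each entry is zero or has absolute value at least $\Delta$.

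Lemma 2.3 applies to $\delta=\pi-\gamma$ and gives $\|\delta\|_\infty\le e/2\le\Delta/2$ and $\|\delta\|_1\le Ne$. Therefore $\gamma\ge0$, and $\mathcal F$ is feasible. On null edges, $\delta_{ij}=\pi_{ij}$. On the other edges, $\pi_{ij}\ge\Delta/2$, so $|\delta_{ij}|/\pi_{ij}\le e/\Delta\le1$. It follows that
$$\chi^2(\gamma\|\pi)\le\|\delta\|_1\le Ne\qquad\text{and}\qquad\chi^2(\gamma\|\pi)\le\sum_{\text{null edges}}\pi_{ij}+\frac{Ne^2}{\Delta}.$$
We bound the remaining sum by summation by parts, as in [Wan26b, Section 3.2]. For an optimal height function of $\mathcal F$,
$$\sum_{\text{null edges}}\pi_{ij}\le\sum_{\mathcal F}\delta_{ij}(h'_j-h_i)=\langle\beta,h'\rangle-\langle\alpha,h\rangle\le\kappa\big(\|\alpha/\mu\|_\mu+\|\beta/\nu\|_\nu\big).\qquad∎$$

### 3.2 Local convergence analysis

**Theorem 3.4.** *Suppose $E_l\le\Delta$ for some $l\ge1$. Then for $k=l+t$ with $t\ge1$,*
$$\frac{E_k}{2}\le\eta_k\le\min\left\{\frac Nt,\ \ \frac\kappa t+\frac{5N^2(1+\log t)}{\Delta\,t^2}\right\},\qquad\max\{V_k,\|\pi^k-\pi^*\|_1\}\le NE_k.$$

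The proof rests on a one-step inequality. If some $\eta_k$ vanishes, then $\pi^k=\pi^*$ by (2.2) and all later errors vanish, so we may disregard that case.

**Lemma 3.5.** *Let $k\ge1$ satisfy $E_k\le\Delta$, and put $\Lambda_k=\min\{N,\ \kappa+2NE_k/\Delta\}$. Then*
$$\frac1{\eta_{k+1}}\ge\frac1{\eta_k}+\frac1{\Lambda_k},\qquad V_k\le\min\{NE_k,\ 2\Lambda_k\eta_k\}.$$

*Proof.* We keep the notation of Lemma 2.1, again with $k$ even, and write $x=\eta_k$, $y=\eta_{k+1}$. Apply Proposition 3.3 to $\bar\pi$. Here $\alpha=\bar\mu u$, $\beta=-\bar\nu v$, and
$$e=(E_k+E_{k+1})/2\le\min\{E_k,\ x+y\}.$$
The ratios $\bar\mu/\mu$ and $\bar\nu/\nu$ are at most $1+E_k/(4\Delta)$, so
$$\|\alpha/\mu\|_\mu\le\Big(1+\frac{E_k}{8\Delta}\Big)x,\qquad\|\beta/\nu\|_\nu\le\Big(1+\frac{E_k}{8\Delta}\Big)y.$$
Using $\kappa\le N$, we obtain a coupling with $\chi^2(\gamma\|\bar\pi)\le\Lambda_k(x+y)$. Now $x^2+y^2$ is at least $2xy$ and at least $(x+y)^2/2$. Lemma 2.1 thus gives
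$$xy(x+y)^2\le(x^2+y^2)^2\le\Lambda_k(x+y)^2(x-y),$$
which is the first claim.

For the second claim, apply Proposition 3.3 to $\pi^k$, whose marginal errors are $2\bar\mu u$ and $0$. Then use (2.2) and $E_k\le2\eta_k$. ∎

*Proof of Theorem 3.4.* Since $E_k$ is nonincreasing, Lemma 3.5 applies at every step from $l$ on. Summing with $\Lambda_k\le N$ gives $\eta_{l+t}\le N/t$. This in turn gives $\Lambda_{l+s}\le\kappa+4N^2/(\Delta s)$ for $s\ge1$. By the inequality between harmonic and arithmetic means,
$$\eta_{l+t}\le\Big(\sum_{s=0}^{t-1}\frac1{\Lambda_{l+s}}\Big)^{-1}\le\frac1{t^2}\sum_{s=0}^{t-1}\Lambda_{l+s}\le\frac\kappa t+\frac{N+4N^2(1+\log t)/\Delta}{t^2}.$$

Lemma 3.5 also gives $V_k\le NE_k$, so $\pi^k\to\pi^*$. For $k'>k$, the sign of $\pi^k_{ij}-\pi^{k'}_{ij}$ is that of $(a^k-a^{k'})_i-(b^k-b^{k'})_j$. The orientation in Lemma 2.3 therefore has no directed cycle. Applying that lemma and letting $k'\to\infty$ gives $\|\pi^k-\pi^*\|_1\le NE_k$. ∎

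### 3.3 Global convergence guarantee

**Proposition 3.6.** *The integer $k_0$ of Theorem 1.1 satisfies $E_{k_0}\le\Delta$.*

For the first term in the definition of $k_0$, this follows from Lemma 2.2, which gives
$$E_k^2\le2(R+\log N)/k.\tag{3.1}$$
The second term is treated in Appendix A. Theorem 1.1 is then Theorem 3.4 with $l=k_0$.

**Remark 3.7.** Use Theorem 1.1 for $k\ge2k_0$, and (3.1) for $k<2k_0\le8(R+\log N)/\Delta^2$. This gives
$$E_k\le\frac4k\max\Big\{N,\ \frac{R+\log N}{\Delta}\Big\}\qquad\text{for all }k\ge1.$$
So (1.1) holds with $B_1=1$ and with $B_2$ independent of $\mathcal E$.

**Remark 3.8 (the burn-in is needed).** Let $\mu=(\frac12+\delta,\frac12-\delta)$ and $\nu=(\frac12,\frac12)$ with $0<\delta\le\frac18$, so that $\Delta=\delta$. Let $C/\tau$ be $0$ on the diagonal and $R$ off it. Then $E_k\le E_1\le2\delta$, so each step multiplies an entry by at most $1+4\delta$. Hence
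$$e^{4\delta k-R}\ge\pi^k_{12}\ge(X_\sharp\pi^k)_1-(Y_\sharp\pi^k)_1\ge\delta-E_k/2.$$
It follows that $E_k\ge\delta$ for $1\le k\le(R-\log(2/\delta))/(4\delta)$. Any bound $E_k\le B/(k-k_0)$ with $B$ independent of $R$ thus requires $k_0\ge(1-o(1))R/(4\Delta)$ as $R\to\infty$.

## 4 Optimal constants

In this section, implicit constants depend only on $\mu,\nu,\mathcal E$, and in Section 4.2 also on a parameter $\theta$.

### 4.1 Lower bounds

**Proposition 4.1.** *For every feasible forest $\mathcal F\subset\mathcal E$,*
$$B^*(E)\ge2\kappa_1(\mathcal F),\qquad B^*(G)\ge\sqrt2\,\kappa_2(\mathcal F),\qquad B^*(V)\ge2\kappa_2(\mathcal F)^2.$$

*Proof.* *Step 1: the algorithm on $\mathcal F$.* Take the cost equal to $0$ on $\mathcal F$ and $+\infty$ elsewhere, and mark the resulting quantities with a tilde. By Theorem 1.1, $\tilde\pi^k$ is within $O(1/k)$ of the coupling on $\mathcal F$. Hence $\tilde b^k_j-\tilde a^k_i$ is $O(1)$ on edges inside blocks, and is at least $\log k-O(1)$ on null edges.

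Give each block the value of $\tilde a^k$ at one of its rows. This changes $(\tilde a^k,\tilde b^k)$ by $O(1)$ and, for large $k$, produces $\log k-O(1)$ times a height function. Therefore
$$\|\tilde a^k\|_{L^p(\mu)}+\|\tilde b^k\|_{L^p(\nu)}\ge2\kappa_p(\mathcal F)\log k-O(1),\qquad p=1,2.$$
Step $s$ moves one of the two potentials by $\pm\tilde\phi_s$. The triangle inequality, (2.3) and $\tilde E_s=O(1/s)$ give
$$\sum_{s=1}^k\tilde E_s\ge2\kappa_1(\mathcal F)\log k-O(1),\qquad\sum_{s=1}^k\tilde G_s\ge\sqrt2\,\kappa_2(\mathcal F)\log k-O(1).$$
By Lemma 2.2 and Cauchy–Schwarz,
$$\sum_{s=1}^k\tilde V_s\ge\sum_{s=1}^ks\,\tilde G_s^2\ge\frac{(\sum_{s=1}^k\tilde G_s)^2}{\sum_{s=1}^k1/s}\ge2\kappa_2(\mathcal F)^2\log k-O(1).$$
So for each $Z\in\{E,G,V\}$, $\limsup_kk\tilde Z_k$ is at least the claimed constant.

*Step 2: costs that are finite on $\mathcal E$.* Given $k$, take $\tau=1$, with cost $0$ on $\mathcal F$ and $\sqrt k$ on $\mathcal E\setminus\mathcal F$. Then $k/(1+R)\to\infty$.

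Up to time $k^2$, the potentials of Step 1 have sup norm $O(\log k)$. Every vertex meets an edge of $\mathcal F$, so at such points the maps (2.1) for the two costs differ by at most $e^{-\sqrt k}k^{O(1)}$. By nonexpansiveness, the two sequences of potentials stay within $e^{-\sqrt k}k^{O(1)}$ of each other up to time $k^2$. The same then holds for the plans.

Consequently $E_k=\tilde E_k+o(1/k)$ and $G_k=\tilde G_k+o(1/k)$. Also,
$$V_k\ge V_k-V_{k^2}=\langle\mu,a^{k^2}-a^k\rangle-\langle\nu,b^{k^2}-b^k\rangle=\tilde V_k-\tilde V_{k^2}+o(1/k)=\tilde V_k+o(1/k).$$
Thus $B^*(Z)\ge\limsup_kk\tilde Z_k$ in all three cases. ∎

### 4.2 An upper bound in $\ell_1$ norm

The next argument tracks a concave profile of the error, in the manner of Lovász and Simonovits [LS90].

**Proposition 4.2.** *We have $B^*(E)\le\sigma$.*

*Proof.* *Step 1: error profiles.* For $k\ge1$ and $x\in[0,1]$, set
$$S_k(x)=\begin{cases}\max\{\langle X_\sharp\pi^k-\mu,\xi\rangle:\ \xi\in[0,1]^m,\ \langle\mu,\xi\rangle=x\},&k\text{ even},\\[2pt]\max\{\langle\nu-Y_\sharp\pi^k,\zeta\rangle:\ \zeta\in[0,1]^n,\ \langle\nu,\zeta\rangle=x\},&k\text{ odd}.\end{cases}$$
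The function $S_k$ is nonnegative, vanishes at $0$ and $1$, and has maximum $E_k/2$. These are fractional knapsack problems, solved greedily. So $S_k$ is affine between consecutive points of $\Sigma(\mu)$ for even $k$, and of $\Sigma(\nu)$ for odd $k$.

For even $k\ge2$, we claim that
$$S_{k+1}(x)\le S_k\big(x-S_{k+1}(x)\big),\qquad S_{k+2}(x)\le S_{k+1}\big(x+S_{k+2}(x)\big).\tag{4.1}$$
For the first inequality, take $\zeta$ optimal for $S_{k+1}(x)$ and put $\xi_i=\sum_j\pi^{k+1}_{ij}\zeta_j/\mu_i$. Then $\langle X_\sharp\pi^k,\xi\rangle=x$ and $\langle\mu,\xi\rangle=x-S_{k+1}(x)$. For the second, take $\xi$ optimal for $S_{k+2}(x)$ and put $\zeta_j=\sum_i\pi^{k+2}_{ij}\xi_i/\nu_j$. Then $\langle Y_\sharp\pi^{k+1},\zeta\rangle=x$ and $\langle\nu,\zeta\rangle=x+S_{k+2}(x)$.

*Step 2: a barrier.* Fix $\theta>0$ and define
$$\Gamma(x)=\theta x(1-x)+\sum_{s\in\Sigma(\mu)\cap\Sigma(\nu)}\big(\min(x,s)-xs\big).$$
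This function is strictly concave and vanishes at $0$ and $1$. Its one-sided derivatives satisfy $\Gamma'_--\Gamma'_+=1$ at each common subset sum in $(0,1)$. Subset sums are symmetric about $1/2$, so $\max\Gamma=\Gamma(1/2)=(\sigma+\theta)/4$.

We show that there is $\varepsilon_0=\varepsilon_0(\mu,\nu,\theta)>0$ such that, for even $k\ge2$ and $0<\varepsilon\le\varepsilon_0$,
$$S_k\le\varepsilon\Gamma\quad\Longrightarrow\quad S_{k+2}\le\frac{\varepsilon}{1+\varepsilon}\,\Gamma.\tag{4.2}$$
For $x\in\Sigma(\nu)\cap(0,1)$, (4.1) and concavity give $S_{k+1}(x)\le\varepsilon\Gamma(x)-\varepsilon\Gamma'_-(x)S_{k+1}(x)$. For small $\varepsilon$, this reads
$$S_{k+1}(x)\le U(x):=\frac{\varepsilon\Gamma(x)}{1+\varepsilon\Gamma'_-(x)}.$$
Set $U(0)=U(1)=0$, and extend $U$ affinely between consecutive points of $\Sigma(\nu)$. Then $S_{k+1}\le U$ on $[0,1]$. Let $\bar\Gamma$ be the interpolant of $\Gamma$ at the same points. We have $U=\varepsilon\bar\Gamma+O(\varepsilon^2)$ and $U'_+=\varepsilon\bar\Gamma'_++O(\varepsilon^2)$.

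Now let $x\in\Sigma(\mu)\cap(0,1)$. For small $\varepsilon$ we have $S_{k+2}(x)\le\max U<\Delta$, so $U$ is affine on $[x,x+S_{k+2}(x)]$. By (4.1),
$$S_{k+2}(x)\le\frac{U(x)}{1-U'_+(x)}.$$

- If $x\notin\Sigma(\nu)$, the right-hand side is $\varepsilon\bar\Gamma(x)+O(\varepsilon^2)$, and $\bar\Gamma(x)<\Gamma(x)$ by strict concavity.
- If $x\in\Sigma(\nu)$, it is $\varepsilon\Gamma(x)/(1+\lambda\varepsilon+O(\varepsilon^2))$, where $\lambda=\Gamma'_-(x)-\bar\Gamma'_+(x)>\Gamma'_-(x)-\Gamma'_+(x)=1$.

For small $\varepsilon$, the conclusion of (4.2) therefore holds on the finite set $\Sigma(\mu)$. It extends to $[0,1]$ because $\Gamma$ is concave and $S_{k+2}$ is affine between those points.

*Step 3: iteration.* By (3.1), there is an even $k_1=O(1+R)$ with $E_{k_1}/2\le\varepsilon_0\min_{\Sigma(\mu)\cap(0,1)}\Gamma$. Then $S_{k_1}\le\varepsilon_0\Gamma$. Iterating (4.2) gives $S_{k_1+2t}\le\Gamma/t$, so $E_{k_1+2t}\le(\sigma+\theta)/(2t)$. Since $E_k$ is nonincreasing, $B^*(E)\le\sigma+\theta$. Let $\theta\to0$. ∎

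### 4.3 Proof of Theorem 1.2

If $k\ge K(1+R)$, then $k_0/k=O(1/K)$. Theorem 3.4 gives $k\eta_k\le\kappa+o(1)$ and $\Lambda_k\le\kappa+o(1)$ as $K\to\infty$, uniformly in $C$ and $\tau$. By Lemma 2.1, (2.3) and Lemma 3.5,
$$B^*(E)\le2\kappa,\qquad B^*(G)\le\sqrt2\,\kappa,\qquad B^*(V)\le2\kappa^2.$$
Together with Propositions 4.1 and 4.2 and Lemma 3.2, this proves part 1 and the upper bounds in part 2.

Now let all costs be finite. Fix an order of the rows and of the columns, and let $0=s_0<\dots<s_P=1$ be the common partial sums. The north-west corner coupling is supported on a forest with $P$ blocks, of masses $s_p-s_{p-1}$. For each $p<P$, add an edge from a row of block $p$ to a column of block $p+1$. This gives a feasible forest $\mathcal F$ whose height functions increase by at least $1$ from each block to the next. Each of them satisfies
$$\|h\|_{L^1(\mu)}\ge\int_{\mathbb R}\min\{\mu(h<z),\mu(h>z)\}\,dz\ge\sum_{p=1}^{P-1}\min(s_p,1-s_p).$$
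Proposition 4.1 yields $B^*(E)\ge2\sum_p\min(s_p,1-s_p)$. Under the hypothesis of part 3, the right-hand side is $\sigma$. If instead we choose $\mu,\nu$ with $N-1$ common partial sums close to $1/2$, it approaches $N-1$. This completes part 2.

For uniform marginals, the common subset sums are the numbers $p/g$, so $\sigma=2\lfloor g^2/4\rfloor/g$. It remains to show that $\kappa^2=(g^2-1)/12$, the variance of a uniform variable on $\{1,\dots,g\}$. The forest just constructed has $g$ blocks of equal mass, which gives $\kappa^2\ge(g^2-1)/12$. Conversely, the block masses of any feasible forest are multiples of $1/g$. The block number from Lemma 3.2 is then distributed as a $1$-Lipschitz function of that uniform variable, so its variance is at most $(g^2-1)/12$. Subtracting its mean gives the required height function. ∎

## 5 Extension to the multi-marginal case

Let $\mu^1,\dots,\mu^d$ be positive probability vectors on finite sets. Let $\mathcal E$ be a subset of the product that supports a coupling of them. For $C\in\mathbb R^{\mathcal E}$, start from $\pi^0\propto e^{-C/\tau}\mu^1\otimes\dots\otimes\mu^d$ on $\mathcal E$. Write $X^q_\sharp$ for the $q$-th marginal and $q(k)=1+(k\bmod d)$. The algorithm is
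$$\pi^{k+1}=e^{\phi_k}\pi^k,\qquad\phi_k(x)=\log\frac{\mu^{q(k)}(x_{q(k)})}{X^{q(k)}_\sharp\pi^k(x_{q(k)})}.$$
Put $E_k=\sum_q\|X^q_\sharp\pi^k-\mu^q\|_1$, and define $\pi^*$, $V_k$ and $R$ as before. The inequality in (2.2) holds with the same proof.

Below, the constants in $\lesssim$ and $O(\cdot)$ depend only on the marginals and $\mathcal E$. There are finitely many patterns $\mathcal E$, so the dependence on $\mathcal E$ can be dropped.

**Lemma 5.1.** *There are $\delta_0,\Lambda>0$ such that, for every probability vector $\pi$ on $\mathcal E$ with total $\ell_1$ marginal error $e\le\delta_0$, some coupling $\gamma$ satisfies $\chi^2(\gamma\|\pi)\le\Lambda e$.*

*Proof.* Let $A$ be the linear map sending a plan to its marginals. By joint convexity, we may assume that $\pi$ is a vertex of $\{\pi'\ge0:A\pi'=A\pi\}$. Then $A$ is injective on $\mathbb R^{\mathcal F}$, where $\mathcal F$ is the support of $\pi$. There are finitely many such sets $\mathcal F$.

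If $\mathcal F$ supports no coupling, the closed cone $A\mathbb R_+^{\mathcal F}$ lies at a positive distance from $(\mu^1,\dots,\mu^d)$. A small $\delta_0$ excludes this case. Otherwise $\mathcal F$ supports a unique coupling $\gamma^{\mathcal F}$, and injectivity gives $\|\pi-\gamma^{\mathcal F}\|_1\le\Lambda e$ for a constant $\Lambda$.

Decrease $\delta_0$ until $2\Lambda\delta_0$ is below every positive entry of every $\gamma^{\mathcal F}$. Then $|\pi-\gamma^{\mathcal F}|\le\pi$ entrywise, so $\chi^2(\gamma^{\mathcal F}\|\pi)\le\|\pi-\gamma^{\mathcal F}\|_1\le\Lambda e$. ∎

The monotonicity argument of Lemma 2.1 is specific to two marginals. In its place we use the $\chi^2$ divergence between iterates one sweep apart, which is almost monotone. Let $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ refer to $L^2(\pi^s)$, and set
$$w_s=\frac{\pi^{s+d}}{\pi^s}-1,\qquad Q_s=\|w_s\|_s^2.$$

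Two elementary estimates will be used. First, $\|\pi^{s+1}-\pi^s\|_1$ equals the error of the marginal corrected at step $s$. Second, every marginal is exact at some time in $(k,k+d]$. With Pinsker's inequality, these facts give
$$E_{k+1}\le(1+d)E_k,\qquad E_k^2\lesssim\sum_{s=k}^{k+d-1}\|\pi^{s+1}-\pi^s\|_1^2\le2(V_k-V_{k+d}).\tag{5.1}$$

**Lemma 5.2.** *There are $\delta_1,c_1,c_2>0$ such that $E_k\le\delta_1$ implies*
$$E_k^3\lesssim Q_k\qquad\text{and}\qquad Q_{k+d}\le(1+c_1E_k)\,Q_k-c_2\,Q_k^{4/3}.$$

*Proof.* We may assume $E_k>0$.

*Step 1: the lower bound on $Q_k$.* Let $\gamma$ be given by Lemma 5.1 for $\pi^k$. The function $\log(1+w_k)=\phi_k+\dots+\phi_{k+d-1}$ has the same mean under all couplings, and $w_k$ has mean zero under $\pi^k$. Hence
$$E_k^2\lesssim V_k-V_{k+d}=\sum\gamma\log(1+w_k)\le\sum(\gamma-\pi^k)\,w_k\le\sqrt{\Lambda E_kQ_k}.$$
This proves $E_k^3\lesssim Q_k$.

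*Step 2: dissipation over a sweep.* Let $p_s$ be the conditional expectation of $w_s$ given coordinate $q(s)$, under $\pi^s$. Then $1+p_s=X^{q(s)}_\sharp\pi^{s+d}/X^{q(s)}_\sharp\pi^s$. Steps $s$ and $s+d$ correct the same marginal, so $1+w_{s+1}=(1+w_s)/(1+p_s)$. Equivalently,
$$w_s-p_s=(1+p_s)\,w_{s+1}.\tag{5.2}$$
For small $\delta_1$, (5.1) gives $\|\phi_s\|_\infty\lesssim E_k$ for $k\le s\le k+2d$. Thus $w_s$, $p_s$ and $\pi^s/\pi^k-1$ are $O(E_k)$ in sup norm for $k\le s\le k+d$. By (5.2) and orthogonality,
$$Q_{s+1}\le(1+O(E_k))\,(Q_s-\|p_s\|_s^2),\qquad k\le s<k+d.$$
Therefore $Q_s\lesssim Q_k$ throughout the sweep, and
$$Q_{k+d}\le(1+c_1E_k)\,Q_k-D_k,\qquad D_k:=\sum_{s=k}^{k+d-1}\|p_s\|_s^2.\tag{5.3}$$

*Step 3: the lower bound on $D_k$.* Since $w_k=\sum_{s=k}^{k+d-1}\phi_s+O(E_k^2)$ uniformly,
$$Q_k=\sum_{s=k}^{k+d-1}\langle\phi_s,w_k\rangle_k+O\big(E_k^2\sqrt{Q_k}\big).$$
Fix $s$ in this range. By (5.2), $w_k-w_{s+1}=\sum_{l=k}^sp_l(1+w_{l+1})$, so $\|w_k-w_{s+1}\|_k\lesssim\sqrt{D_k}$.

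The plans $\pi^{s+1}$ and $\pi^{s+d+1}$ have the same $q(s)$-th marginal, so $\langle\phi_s,w_{s+1}\rangle_{s+1}=0$. Changing the measure to $\pi^k$ gives $|\langle\phi_s,w_{s+1}\rangle_k|\lesssim E_k^2\sqrt{Q_k}$. Altogether,
$$Q_k\lesssim E_k\sqrt{D_k}+E_k^2\sqrt{Q_k}.$$
By Step 1, the last term is $O(\sqrt{E_k}\,Q_k)$, which is absorbed into the left-hand side for small $\delta_1$. Using Step 1 again, $D_k\gtrsim Q_k^2/E_k^2\gtrsim Q_k^{4/3}$. Substitute this into (5.3). ∎

*Proof of Theorem 1.3.* If $E_k>\delta_0$, then (5.1) gives $V_k-V_{k+d}\gtrsim1$. Otherwise $V_k\le\Lambda E_k$ by Lemma 5.1, and (5.1) gives $V_k-V_{k+d}\gtrsim V_k^2$. In both cases,
$$V_k-V_{k+d}\gtrsim\min(1,V_k^2).$$
Since $V_0\le R+O(1)$, we have $V_k\le1$ after $O(1+R)$ steps. From then on, $1/V_k$ increases by at least a positive constant per sweep. So there is a constant $B$ such that $V_k\lesssim1/k$ for $k\ge B(1+R)$.

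Let $k\ge B_1(1+R)$, with $B_1\ge2\max(B,d)$. Summing (5.1) gives $\sum_{s\ge k/2}E_s^2\lesssim1/k$. For large $B_1$, it follows that $E_s\le\delta_1$ for all $s\ge k/2$. By Cauchy–Schwarz,
$$\sum_{k/2\le s\le k}E_s\lesssim1.\tag{5.4}$$
Put $T=\lfloor k/(2d)\rfloor$. For $0\le t\le T$, define
$$s_t=k-(T-t)d,\qquad\rho_t=\prod_{t'<t}(1+c_1E_{s_{t'}}),\qquad y_t=Q_{s_t}/\rho_t.$$
By (5.4), $1\le\rho_t\lesssim1$. Lemma 5.2 then gives $y_{t+1}\le y_t-c_3y_t^{4/3}$ for a constant $c_3>0$. As long as the $y_t$ are positive, this implies $y_{t+1}^{-1/3}\ge y_t^{-1/3}+c_3/3$. Hence $E_k^3\lesssim Q_k\lesssim y_T\lesssim k^{-3}$. ∎

**Remark 5.3.** The order $1/k$ is sharp on every instance with $\pi^*(x)=0$ for some $x\in\mathcal E$. Indeed, $\pi^k(x)\le V_k\lesssim1/k$, so $\sum_{s<k}\|\phi_s\|_\infty\ge(1-o(1))\log k$. Since $\|\phi_s\|_\infty\lesssim E_s$ for large $s$, we get $\limsup_kkE_k>0$.

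## 6 Conclusion

The cost and the regularization delay the $O(1/k)$ regime of the Sinkhorn algorithm by $O(1+R)$ iterations, but they need not enter its coefficient. This holds for any number of marginals. For two marginals, we found the best cost-uniform coefficient in relative entropy for every triplet $(\mu,\nu,\mathcal E)$.

Three questions remain. For general triplets, we only know that $B^*(E)$ lies between $2\max_{\mathcal F}\kappa_1(\mathcal F)$ and $\min(2\kappa,\sigma)$. Remark 3.8 does not show that the factor $m+n$ in the burn-in is needed. Finally, the multi-marginal constants are not explicit.

## References

- [ALOW17] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.
- [ANR17] J. Altschuler, J. Niles-Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
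- [Car22] G. Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM J. Optim.*, 2022.
- [DGK18] P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML, 2018.
- [He26] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.
- [HKKP23] F. Haiden, L. Katzarkov, M. Kontsevich, P. Pandit. Semistability, modular lattices, and iterated logarithms. *J. Differential Geom.*, 2023.
- [Hol27] M. H. Holmes. Critical convergence and transition laws for Tyler and Sinkhorn iterations. arXiv:2612.50700.
- [KLRS08] B. Kalantari, I. Lari, F. Ricca, B. Simeone. On the complexity of general matrix scaling and entropy minimization via the RAS algorithm. *Math. Program.*, 2008.
- [Lég21] F. Léger. A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.*, 2021.
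- [LS90] L. Lovász, M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. FOCS, 1990.
- [LSW00] N. Linial, A. Samorodnitsky, A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 2000.
- [QGGU25] Z. Qu, A. Galichon, W. Gao, J. Ugander. On Sinkhorn's algorithm and choice modeling. *Oper. Res.*, 2025.
- [SHNGS18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- [Wan26a] G. Wang. Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case. arXiv:2604.26265.
- [Wan26b] G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.
- [Wan26c] G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.

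## Appendix A. Proof of Proposition 3.6

Put $L=R+2\log(1/\Delta)>1$ and $K=\lceil(m+n)L/\Delta\rceil$. It remains to show that $E_{2K}\le\Delta$. We construct an approximate minimizer of $\Psi$ with small oscillation, in the spirit of [ALOW17]. We then compare two trajectories, as in [Wan26a, Lemma 3.3].

*Step 1: an approximate minimizer.* Fix $l\ge1$. On $\mathcal E$ we have $\pi^0_{ij}\ge e^{-L}$ and $\pi^l_{ij}\le1$, so $a^l_i-b^l_j\le L$. Sort the $m+n$ entries of $(a^l,b^l)$. Whenever two consecutive values differ by more than $L$, lower all values above that gap until it has length $L$. The result $(\hat a,\hat b)$ has oscillation at most $\omega=(m+n-1)L$.

Let $I$ and $J$ be the rows and columns above such a gap. No edge joins $I$ to a column outside $J$, so feasibility gives $\mu(I)\le\nu(J)$. Lowering these values therefore does not increase the linear part of $\Psi$. Each exponent $a_i-b_j$ with $(i,j)\in\mathcal E$ is either unchanged or ends up at most $-L$. Hence
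$$\Psi(\hat a,\hat b)\le\Psi(a^l,b^l)+e^{-L}\le\Psi(a^l,b^l)+\Delta^2.$$

*Step 2: comparison.* Let $(\hat a^k,\hat b^k)$ be the iterates of (2.1) started from $(\hat a,\hat b)$. By nonexpansiveness, $a^k-\hat a^k$ and $b^k-\hat b^k$ have oscillation at most $\omega$ for $k\ge1$. The gradient of $\Psi$ at $(a^k,b^k)$ is $(X_\sharp\pi^k-\mu,\ \nu-Y_\sharp\pi^k)$, and each of its two parts sums to zero. By convexity,
$$\Psi(a^k,b^k)\le\Psi(\hat a^k,\hat b^k)+\frac\omega2E_k\le\Psi(\hat a,\hat b)+\frac\omega2E_k.$$
By (2.2) and Step 1, $V_k\le V_l+\Delta^2+\omega E_k/2$. We already know from (3.1) and Theorem 3.4 that $V_l\to0$. Therefore
$$V_k\le\Delta^2+\omega E_k/2\qquad\text{for all }k\ge1.$$

*Step 3: conclusion.* Suppose $E_{2K}>\Delta$. For $1\le k\le2K$ we then have $\Delta^2\le LE_k/2$, so $V_k\le ME_k$ with $M=(m+n)L/2$. Lemma 2.2 gives $V_{k+1}\le V_k-V_k^2/(2M^2)$ in this range, and hence $V_{K+1}\le2M^2/K$. Applying Lemma 2.2 once more,
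$$E_{2K}^2\le\frac{2V_{K+1}}{K}\le\frac{4M^2}{K^2}\le\Delta^2,$$
which is a contradiction. ∎
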